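# HARDEST FINITE SUBSETS OF AN ELLIPSOID IN LINEAR MODELS WITH UNKNOWN ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the $p$ coefficients of a linear model lie in an ellipsoid, the loss is quadratic, and only the mean and covariance of the errors are known. We ask how many points a subset of the ellipsoid needs in order to have asymptotically the same minimax risk as $p\to\infty$. We assume that, in canonical form, the ellipsoid has bounded condition number, and that the signal-to-noise ratios of the minimax linear estimator stay away from $0$ and $\infty$ and have a limiting empirical distribution $\nu$. We prove that polynomially many points suffice if and only if $\nu$ is concentrated on finitely many *rational* numbers. The same criterion holds for polytopes with polynomially many vertices. For several families of rational ratios we find the exact degree of the polynomial.

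**2020 Mathematics Subject Classification:** Primary 62C20; Secondary 62J05, 62F30.

**Key words and phrases:** minimax risk, least favorable prior, hardest subproblem, linear estimator.

## 1. INTRODUCTION

Let the observations satisfy

$$Y=X\beta+\varepsilon, \tag{1.1}$$

where $X\in\mathbb R^{n\times p}$ has rank $p$. The error $\varepsilon$ may have any distribution with mean zero and covariance $I_n$. The vector $\beta$ is confined to a bounded ellipsoid centered at zero, and the loss is a positive definite quadratic form. By the *minimax risk* of a parameter set we mean the infimum, over all Borel estimators, of the supremum of the risk over that set and over all these error distributions.

By Proposition 2.1 of Kowal and Wilczyński (2025), the problem has the following canonical form. The first $p$ observations have mean $\gamma$ and the others have mean zero. The constraint is $\gamma'\tilde B\gamma\le1$, and the loss matrix is $\Lambda\tilde B\Lambda$, where $\tilde B=[\tilde b_{ij}]$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ are positive definite. Put

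$$\kappa=\frac{1+\operatorname{tr}\tilde B}{\operatorname{tr}(\Lambda\tilde B)},\qquad s_i=\kappa\lambda_i-1 .$$

If all $s_i\ge0$, the results of Gaffke and Heiligers (1989) show that the minimax linear estimator multiplies the $i$th observation by $s_i/(1+s_i)$. We therefore call the $s_i$ *signal-to-noise ratios*.

Wilczyński (2007) proved that the minimax linear estimator is minimax among all estimators when the matrices of the problem commute. Kowal and Wilczyński (2025) obtained this conclusion for noncommuting matrices, assuming $s_i\ge0$ and an inequality which they call (C2). Their Corollary 4.1 adds that, under the same assumptions, the $2p$ points

$$\Gamma_0=\{\pm e_i/\tilde b_{ii}^{1/2}:1\le i\le p\}$$

have the same minimax risk as the whole ellipsoid. However, (C2) implies $\sum_i s_i/(1+s_i)^2\le1$, so it allows only boundedly many ratios of order one.

This suggests a question. *When all the ratios are of order one, how many points are needed to make estimation as hard as on the whole ellipsoid?*

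Related questions have been studied for Gaussian errors. Pinsker (1980) proved the asymptotic minimaxity of linear estimators on ellipsoids, and Donoho, Liu and MacGibbon (1990) studied hardest rectangular subproblems. Supports of least favorable priors were examined by Casella and Strawderman (1981) and, recently, by Barletta and Dytso (2026). In the Gaussian model our question has a simple answer: exponentially many points are needed (see Section 4).

We show that for an unknown error distribution the answer is arithmetic. For well-conditioned sequences of problems whose ratios have a limiting distribution (conditions (A1) and (A2) below), polynomially many points suffice asymptotically exactly when that distribution is concentrated on finitely many rationals. For example, take $X'X=I$, Euclidean loss and the ball $\beta'\beta\le sp$. The number of points needed has order $p$ for $s=1$, order $p^2$ for $s=3/2$ and order $p^3$ for $s=3$. For $s=\sqrt2$ it exceeds every power of $p$.

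Sufficiency rests on a classical fact: the posterior mean is linear when signal and noise are sums of independent copies of one random vector (see Akyol, Viswanatha and Rose (2012) for a general discussion of linearity). Our main contribution is necessity, where the error distribution may depend on the parameter in an arbitrary way.

## 2. MAIN RESULTS

The last $n-p$ canonical observations can be discarded. Indeed, they may be independent Gaussian noise, and averaging an estimator over them does not increase its risk. We put $\theta=\gamma/\sqrt p$, $B=[b_{ij}]=p\tilde B$ and $N=\operatorname{diag}(s_1,\dots,s_p)$, and multiply the loss by $\kappa^2$. The model becomes

$$Z=\theta+\epsilon\in\mathbb R^p,\qquad \mathbb E\epsilon=0,\quad \operatorname{Cov}\epsilon=I/p, \tag{2.1}$$

and $\operatorname{tr}(BN)=p$. From now on,

$$\langle x,y\rangle=x'By,\qquad \|x\|^2=x'Bx .$$

The parameter space and the loss are

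$$\Theta_p=\{\theta:\|\theta\|\le1\},\qquad L(d,\theta)=\|(I+N)(d-\theta)\|^2 .$$

Let $R(D)$ be the minimax risk of $D\subset\Theta_p$. Put $c_i=s_i/(1+s_i)$ and $C=\operatorname{diag}(c_1,\dots,c_p)$. Since

$$L(CZ,\theta)=\|N\epsilon-\theta\|^2, \tag{2.2}$$

the maximum risk of $CZ$ on $\Theta_p$ is $R_L=1+\operatorname{tr}(NBN)/p$.

We consider a sequence of such problems, with $p\to\infty$, that satisfies two conditions:

**(A1)** the eigenvalues of $B$ and $N$ lie in $[1/K,K]$, where $K$ does not depend on $p$;

**(A2)** $p^{-1}\sum_{i=1}^p\delta_{s_i}$ converges weakly to a probability measure $\nu$.

The matrices $B$ and $N$ need not commute. We call sets $D_p\subset\Theta_p$ *asymptotically hardest* if $R(D_p)/R(\Theta_p)\to1$.

**THEOREM 2.1.** *Under* (A1) *and* (A2), *the following statements are equivalent:*

(i) *for some $k$ there are asymptotically hardest sets $S_p\subset\Theta_p$ with $|S_p|=O(p^k)$;*

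(ii) *for some $k$ there are sets $S_p\subset\Theta_p$ with $|S_p|=O(p^k)$ and*

$$\limsup_{p\to\infty}\frac{R(\operatorname{conv}S_p)}{R(\Theta_p)}=1; \tag{2.3}$$

(iii) *$\nu$ is concentrated on finitely many rational numbers.*

The next theorem gives bounds on the number of points.

**THEOREM 2.2.** *Assume* (A1) *and* (A2).

(a) *If $\nu$ is concentrated on $k_1/m_1,\dots,k_h/m_h$, where the $k_j$ and $m_j$ are positive integers, then there are asymptotically hardest sets with $|S_p|\le(2p)^{k_1+\dots+k_h}$.*

(b) *For every $\nu$ we have $R(\Theta_p)/R_L\to1$. If $\log M_p/\log p\to\infty$, there are asymptotically hardest sets with $|S_p|\le M_p$ for all large $p$.*

(c) *Let $k\ge0$ be an integer. If sets $S_p\subset\Theta_p$ satisfy $|S_p|=o(p^{k+1})$ and* (2.3), *then $\nu$ is concentrated on finitely many rationals in $(0,k]$. In particular, $k=0$ is impossible. If $k=1$, then $\nu=\delta_{1/m}$ for a positive integer $m$.*

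*Proof of Theorems 2.1 and 2.2.* Clearly (i) implies (ii). Part (c) shows that (ii) implies (iii), and part (a) shows that (iii) implies (i).

For (a) and (b), we build the signal and the noise from randomly chosen basis vectors. For (c), we run the Markov chain that alternately draws an observation and a posterior sample. Counting shows that, in the limit, the inner product of its current parameter with its initial parameter changes at most $k$ times. We deduce that, in the limit, the observation splits into finitely many orthogonal pieces and every posterior sample is a sum of some of them. The shrinkage factors are then determined by linear equations with integer coefficients. Complete proofs are in the Appendix. ∎

## 3. EXAMPLES

We say that a sequence of problems has *order* $k$ if asymptotically hardest sets exist with $O(p^k)$ points but not with $o(p^k)$ points. In the first three examples $X'X=I$, the loss is Euclidean, and the constraint is $\beta'\beta\le sp$ for a fixed $s>0$. Thus $B=I/s$, $N=sI$ and $\nu=\delta_s$.

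**EXAMPLE 3.1.** By Theorem 2.2, the order is $1$ exactly when $1/s$ is an integer. It is $2$ when $s=2/m$ with $m$ odd, and it is $k$ when $s=k$ is an integer.

If $s$ is irrational, then for each $k$ there is $\delta>0$ such that, for all large $p$, every polytope in the ball with at most $p^k$ vertices has minimax risk at most $(1-\delta)R(\Theta_p)$. Otherwise we could select a sequence satisfying (2.3).

**EXAMPLE 3.2.** The convex hull of $\Gamma_0$ is the $\ell_1$-ball of radius $\sqrt{sp}$. The uniform prior on $\Gamma_0$ has covariance $sI$, so its best linear rule is multiplication by $s/(1+s)$. The risk of this rule is maximal at every vertex. Hence it is the minimax linear rule on the $\ell_1$-ball as well. We claim:

*On this $\ell_1$-ball, the minimax linear estimator is asymptotically minimax among all estimators if and only if $1/s$ is an integer.*

Necessity follows from Theorem 2.2(b) and (c). If $s=1/m$, draw the parameter uniformly from $\Gamma_0$ and let the noise be the sum of $m$ independent copies of it. The noise has covariance $I$, and by exchangeability the Bayes rule is multiplication by $1/(m+1)$. The linear rule is therefore exactly minimax for every $p$. For comparison, (C2) reduces here to $(p-2)s\le1$.

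**EXAMPLE 3.3.** The order can be much smaller than the numerator of $s$. We show that it equals $2$ for every $s=(m+1)/m$. By Theorem 2.2(c), it suffices to give a construction with $O(p^2)$ points.

Take a prime $q$ with $m+1<q\le p$ and $q/p\to1$, and index the first $q$ coordinates by $\mathbb Z_q$. Let $u,v,w$ be independent and uniform on $\mathbb Z_q$. With independent random signs, put

$$\xi_0=\pm\sqrt{q/p}\;e_w,\qquad \xi_i=\pm\sqrt{q/(pm)}\;e_{u+iv},\quad 1\le i\le m+1 .$$

Independently choose a set $J$. It equals $\{1,\dots,m+1\}$ with probability $m/(2m+1)$, and it equals each set $\{0,i\}$, $1\le i\le m+1$, with probability $1/(2m+1)$. Let $Z=\sum_i\xi_i$ and $\theta=\sum_{i\in J}\xi_i$.

Each index belongs to $J$ with probability $s/(1+s)$. Hence $\mathbb E(\theta\mid Z)=CZ$, and the Bayes risk is $(1+s)q/p=R_Lq/p$. Given $J$ and the selected terms, the remaining terms have uniformly distributed positions and independent signs. So the noise has conditional mean zero and conditional covariance at most $I/p$. Finally, $\theta$ takes $O(p^2)$ values, and $\|\theta\|^2=q/p$ except with probability $O(1/p)$. Lemma 5.2 below completes the argument.

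**EXAMPLE 3.4.** Let $B$ be any matrix satisfying (A1) and $\operatorname{tr}(BN)=p$. Every such pair $(B,N)$ arises from the canonical problem with $\Lambda=I+N$. If asymptotically half of the $s_i$ equal $1$ and the others equal $1/2$, the order is $2$, although either value alone gives order $1$. If $s_i=1+i/p$, no polynomial number of points suffices.

## 4. CONCLUDING REMARKS

The dependence on rationality comes from the freedom in the error distribution. With Gaussian errors in (2.1), least squares over a set of $M\ge2$ points has risk $O(p^{-1}\log M)$, by the usual bound for a Gaussian maximum. Under (A1), the Gaussian minimax risk of $\Theta_p$ stays away from zero. Thus in that model even a fixed fraction of the risk requires exponentially many points, whatever $\nu$ is.

Three questions remain open. First, the proof of Theorem 2.2(c) uses compactness and gives no explicit value for the gap $\delta$ in Example 3.1. Second, we have not determined the order for every rational $s$. Third, (A1) excludes ellipsoids with unbounded condition number, such as Sobolev ellipsoids.

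## 5. APPENDIX

### 5.1. Result of Fan (1953) and two lemmas

We use the following case of Theorem 2 of Fan (1953). Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a convex set. If a real function $f(x,y)$ is concave and upper semicontinuous in $x$, and convex in $y$, then $\max_x\inf_yf=\inf_y\max_xf$.

For a joint law $Q$ of $(\theta,Z)$, write $\epsilon=Z-\theta$ and $r(Q)=\mathbb EL(\mathbb E(\theta\mid Z),\theta)$. Let $\mathcal Q(D)$ consist of the laws under which $\theta\in D$ and

$$\mathbb E(\epsilon\mid\theta)=0,\qquad \Sigma(\theta):=\mathbb E(\epsilon\epsilon'\mid\theta)\preceq I/p. \tag{5.1}$$

**LEMMA 5.1.** *If $D\subset\Theta_p$ is nonempty and compact, then $R(D)=\max_{Q\in\mathcal Q(D)}r(Q)$.*

*Proof.* Let $P$ be a centered law with covariance $\Sigma\preceq I/p$. For $0<t<1$, let $P'$ be a centered law with covariance $(I/p-(1-t)\Sigma)/t$. Then $(1-t)P+tP'$ has covariance $I/p$, and the risk of any estimator under it is at least $1-t$ times the risk under $P$. Letting $t\to0$ and integrating over $\theta$ gives $R(D)\ge r(Q)$ for all $Q\in\mathcal Q(D)$.

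Condition (5.1) says that $\mathbb E[g(\theta)\epsilon]=0$ and $\mathbb E[g(\theta)(x'\epsilon)^2]\le x'x\,\mathbb Eg(\theta)/p$ for all $x$ and all continuous $g\ge0$. These conditions are convex and imply tightness. They pass to weak limits by uniform integrability and Fatou's lemma. So $\mathcal Q(D)$ is convex and compact.

Apply Fan's theorem to $\mathbb E_QL(\delta(Z),\theta)$, where $\delta$ ranges over the continuous maps into $\operatorname{conv}D$. For each $Q$ these maps approximate the posterior mean in $L^2$, so the infimum over $\delta$ is $r(Q)$. This gives the opposite inequality. ∎

**LEMMA 5.2.** *Assume* (A1). *Let $Q_p$ satisfy* (5.1), *and let $\theta$ take at most $M_p$ values, with norms bounded uniformly in $p$. Suppose that $Q_p(\|\theta\|>\tau_p)\to0$ for a bounded sequence $\tau_p\ge1$. Then there are $S_p\subset\Theta_p$ with $|S_p|\le M_p$ and $R(S_p)\ge r(Q_p)/\tau_p^2-o(1)$.*

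*Proof.* Conditioning on $\{\|\theta\|\le\tau_p\}$ preserves (5.1). The Bayes rule of the conditioned law is uniformly bounded. Using it under $Q_p$ shows that the conditioned law has Bayes risk at least $r(Q_p)-o(1)$. Now divide $\theta$ and $Z$ by $\tau_p$ and apply Lemma 5.1. ∎

### 5.2. Proofs

*Proof of Theorem 2.2(a) and (b).* Fix a finite list of positive fractions $k_j/m_j$. Replace each $s_i$ by a member $s_i^0$ of the list, and put $\Delta=p^{-1}\sum_i|s_i-s_i^0|$. Let $J_j=\{i:s_i^0=k_j/m_j\}$ and $p_j=|J_j|$, ignoring empty blocks.

The coordinate subspace of $J_j$ has a Euclidean orthonormal basis whose members $v$ all satisfy

$$v'Bv=p_j^{-1}\sum_{i\in J_j}b_{ii}.$$

Indeed, by continuity some Euclidean unit vector attains this average, and we can repeat the argument in its Euclidean orthogonal complement.

Let $\xi_{jl}$, $1\le l\le k_j+m_j$, be independent, with $\xi_{jl}$ uniform on the $2p_j$ vectors $\pm(p_j/(pm_j))^{1/2}v$. Define

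$$\theta=\sum_j\sum_{l\le k_j}\xi_{jl},\qquad \epsilon=\sum_j\sum_{l>k_j}\xi_{jl}.$$

Then $\epsilon$ is independent of $\theta$, is centered and has covariance $I/p$. The vector $\theta$ is uniformly bounded and takes at most $(2p)^{\sum k_j}$ values.

Exchangeability within each block gives $\mathbb E(\theta\mid Z)=C^0Z$, where $C^0$ is diagonal with entries $c_i^0=s_i^0/(1+s_i^0)$. The covariance of $\theta-C^0Z$ is $C^0/p$. Since $R_L=p^{-1}\sum_ib_{ii}(1+s_i)^2c_i$, we obtain

$$r(Q)=p^{-1}\sum_ib_{ii}(1+s_i)^2c_i^0\ge R_L-K(1+K)^2\Delta .$$

In the expansion of $\|\theta\|^2$, the squared terms sum to $p^{-1}\sum_ib_{ii}s_i^0\le1+K\Delta$. There are boundedly many cross terms, each with second moment $O(1/p)$. Lemma 5.2, with $\tau_p^2=1+K\Delta+p^{-1/4}$, now gives sets satisfying

$$|S_p|\le(2p)^{\sum k_j},\qquad R(S_p)\ge R_L-K'\Delta-o(1),$$

where $K'$ depends only on $K$. Also $R(S_p)\le R(\Theta_p)\le R_L$ and $1\le R_L\le1+K$.

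For (a), round each $s_i$ to the nearest of the given fractions. Then $\Delta\to0$ by (A2). For (b), round to positive multiples of $1/m$, so that $\Delta\le1/m$, and let $m\to\infty$ sufficiently slowly with $p$. ∎

*Proof of Theorem 2.2(c).* We pass to subsequences of $p$ without changing notation. Orthogonality and adjoints refer to $\langle\cdot,\cdot\rangle$. A sequence $(q_j)$ *changes* at $j$ if $q_j\ne q_{j-1}$.

**Step 1. Consequences of near equality.** By (b) and Lemma 5.1, along a subsequence there are $Q\in\mathcal Q(\operatorname{conv}S_p)$ with $R_L-r(Q)\to0$. By (2.2),

$$R_L-r(Q)=\mathbb E(1-\|\theta\|^2)+\mathbb E\operatorname{tr}\big(NBN(I/p-\Sigma(\theta))\big)+\mathbb EL\big(CZ,\mathbb E(\theta\mid Z)\big).$$

All three terms are nonnegative. Hence, by (A1),

$$\mathbb E(1-\|\theta\|^2)\to0,\quad \mathbb E\operatorname{tr}(I/p-\Sigma(\theta))\to0,\quad \mathbb E\|CZ-\mathbb E(\theta\mid Z)\|^2\to0. \tag{5.2}$$

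Since $C^{-1}$ and $\theta$ are uniformly bounded, the last relation shows that the variables $\|Z\|^2$ are uniformly integrable.

Let $v(\theta)$ be a point of $S_p$ nearest to $\theta$. If $\theta=\sum\alpha_iv_i$ is a convex combination of points of $S_p$, then

$$\|\theta-v(\theta)\|^2\le\sum\alpha_i\|\theta-v_i\|^2\le1-\|\theta\|^2. \tag{5.3}$$

Also, by (5.1) and (A1),

$$\mathbb E(\langle x,\epsilon\rangle^2\mid\theta)\le K\|x\|^2/p,\qquad x\in\mathbb R^p. \tag{5.4}$$

**Step 2. Counting along a chain.** Let $\theta_0,Z_1,\theta_1,Z_2,\dots$ be the Markov chain in which all pairs $(\theta_{j-1},Z_j)$ and $(\theta_j,Z_j)$ have law $Q$. We claim that, for $1\le j_1<\dots<j_{k+1}$,

$$\prod_{i=1}^{k+1}\langle\theta_0,\theta_{j_i-1}-\theta_{j_i}\rangle\to0\quad\text{in probability}. \tag{5.5}$$

Put $\eta_j=Z_j-\theta_j$. Conditioning on the past and using (5.4) gives $\langle\theta_0,Z_j-\theta_{j-1}\rangle=o_P(1)$. Since $\mathbb E\|\eta_j\|^2\le K$, relations (5.2) and (5.3) yield

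$$\langle\theta_0,\theta_{j-1}-\theta_j\rangle=\langle v(\theta_0),\eta_j\rangle+o_P(1).$$

Given $\theta_j$ and all later variables, $\eta_j$ has the law of $\epsilon$ given $\theta=\theta_j$. For a fixed $x\in S_p$ we can therefore apply (5.4) successively to $\eta_{j_1},\eta_{j_2},\dots$. This gives

$$\mathbb E\prod_i\langle v(\theta_0),\eta_{j_i}\rangle^2\le\sum_{x\in S_p}\mathbb E\prod_i\langle x,\eta_{j_i}\rangle^2\le|S_p|(K/p)^{k+1}\to0,$$

which proves (5.5).

**Step 3. Frames and limits.** Put $d_1=1$ and $d_{i+1}=(i+3)d_i$. To each parameter value $x$ we attach nested subspaces $V_i(x)$ of dimension $d_i$, for as long as $d_i\le p$.

Let $V_1(x)$ be a line containing $x$. Given $V_i$, with orthogonal projection $\Pi_i$, the nonnegative operator $\mathbb E(\Pi_i(\theta_1)\mid\theta_0=x)$ has trace $d_i$. So it has at most $id_i$ eigenvalues greater than $1/i$. Choose $V_{i+1}(x)$ to contain the corresponding eigenvectors and the spaces $V_i(x)$, $CV_i(x)$ and $C^*V_i(x)$.

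Gram–Schmidt orthogonalization makes these choices measurable. It gives orthonormal vectors $u_1(x),u_2(x),\dots$ such that $x=\|x\|u_1(x)$ and the first $d_i$ of them span $V_i(x)$. Undefined vectors are set to zero; for a fixed index this concerns only finitely many $p$. By construction,

$$\mathbb E\big(\langle y,u_m(\theta_1)\rangle^2\mid\theta_0=x\big)\le\|y\|^2/i\qquad\text{if } m\le d_i,\ y\perp V_{i+1}(x). \tag{5.6}$$

The matrix $T(x,y)=[\langle u_l(x),u_m(y)\rangle]_{l,m\ge1}$ is a contraction on $\ell^2$. Under entrywise convergence, the set $\mathcal T$ of contractions is a compact metrizable space. We may thus assume that $(T(\theta_i,\theta_j))_{i<j}$ converges in law to an array $(T_{i,j})_{i<j}$.

Let $j\ge2$ and $m\le d_i$. Apply (5.6), conditionally on the past, to $y=(I-\Pi_{i+1}(\theta_{j-1}))u_l(\theta_0)$, and let $p\to\infty$. We get

$$\mathbb E\Big[(T_{0,j})_{lm}-\sum_{h\le d_{i+1}}(T_{0,j-1})_{lh}(T_{j-1,j})_{hm}\Big]^2\le1/i .$$

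Letting $i\to\infty$ shows that $T_{0,j}=T_{0,1}T_{1,2}\cdots T_{j-1,j}$ almost surely. Since $\|\theta_j\|\to1$ in probability, (5.5) implies that, almost surely,

$$1,\ (T_{0,1})_{11},\ (T_{0,1}T_{1,2})_{11},\ \dots\quad\text{changes at most $k$ times}. \tag{5.7}$$

We need a second limit. Let $\theta^1,\theta^2,\dots$ be conditionally independent posterior samples given a single $Z$. Consider the countably many vectors $FZ$ and $Fu_l(\theta^a)$, where $F$ runs over the finite products of $C$ and $C^*$, including the identity. Their Gram arrays are tight, so we may assume that they converge in law.

A realization of the limit is the Gram array of vectors spanning a Hilbert space $H$. Write $z$ and $u_l^a$ for the vectors corresponding to $Z$ and $u_l(\theta^a)$. The uniform bounds on $C$ and $C^*$, their adjointness, and the inclusions $CV_i,C^*V_i\subset V_{i+1}$ are closed conditions on the array. Thus $C$ acts as a bounded operator on $H$, and the closed span $H_a$ of the orthonormal sequence $(u_l^a)_l$ is invariant under $C$ and $C^*$.

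Let $P_a$ be the orthogonal projection onto $H_a$, and let $y_a=u_1^a$. Almost surely,

$$P_aC=CP_a,\qquad P_az=y_a,\qquad \frac1n\sum_{a\le n}y_a\to Cz. \tag{5.8}$$

The first relation follows from invariance. The second holds because $\langle Z-\theta^a,u_l(\theta^a)\rangle\to0$ by (5.4), and $\|\theta^a\|\to1$, both in probability. For the third, (5.2) and Fatou's lemma give $\mathbb E\|n^{-1}\sum_{a\le n}y_a-Cz\|^2\le1/n$. This yields almost sure convergence along the squares, and hence along all $n$, since $\|y_a\|=1$.

**Step 4. Transfer from the chain to the posterior samples.** We show that, almost surely, for every sequence of indices $a_0,a_1,\dots$,

$$q_j=\langle z,P_{a_0}\cdots P_{a_j}z\rangle,\quad j\ge0,\qquad\text{changes at most $k$ times}. \tag{5.9}$$

It suffices to treat one finite sequence $a_0,\dots,a_n$. Since $P_a^2=P_a$, we may assume that consecutive indices differ. Put $T^{a,b}=[\langle u_l^a,u_m^b\rangle]_{l,m}$. By (5.8), $q_0=1$ and

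$$q_j=(T^{a_0,a_1}\cdots T^{a_{j-1},a_j})_{11}.$$

Let $\mathcal O$ be the set of $(T_1,\dots,T_n)\in\mathcal T^n$ for which $1,(T_1)_{11},\dots,(T_1\cdots T_n)_{11}$ changes more than $k$ times. Multiplication of contractions is jointly continuous in the strong operator topology, so $\mathcal O$ is strongly open. On $\mathcal T$ this topology is separable and metrizable. It has neighborhood bases consisting of the sets

$$\{T:\|(T-T_0)e_l\|_{\ell^2}\le\delta\ \text{ for } l\le d\},$$

which are closed under entrywise convergence. Therefore $\mathcal O$ is a countable union of products $F_1\times\dots\times F_n$ of entrywise closed sets.

If (5.9) fails with positive probability, then $(T^{a_{j-1},a_j})_{j\le n}$ lies in one such product with probability $\alpha>0$. Let $G_j$ be the open $\delta$-neighborhood of $F_j$ in a metric for entrywise convergence. For finite $p$, the event

$$\mathcal E=\{T(\theta^{a_{j-1}},\theta^{a_j})\in G_j\text{ for all } j\le n\}$$

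has probability $\alpha_p$, where $\liminf\alpha_p\ge\alpha$.

Put $g_j(x)=\mathbb P(\mathcal E\mid\theta^{a_j}=x)$. Let $x_0,\dots,x_n$ be the Markov chain in which $(x_{j-1},x_j)$ has the law of $(\theta^{a_{j-1}},\theta^{a_j})$ given $\mathcal E$. Then $T(x_{j-1},x_j)\in G_j$ for all $j$, almost surely.

Unconditionally, each pair $(\theta^{a_{j-1}},\theta^{a_j})$ has the law of $(\theta_0,\theta_1)$. So the density of $(x_0,\dots,x_n)$ with respect to the law of $(\theta_0,\dots,\theta_n)$ is at most

$$\Big(\alpha_p\prod_{j<n}g_j(x_j)\Big)^{-1}.$$

Moreover, $x_j$ has density $g_j/\alpha_p$ with respect to the prior. Hence $g_j(x_j)<\alpha_p/(2n)$ with probability at most $1/(2n)$. With probability at least $1/2$, this happens for no $j<n$. Consequently,

$$\mathbb P\big(T(\theta_{j-1},\theta_j)\in G_j\text{ for all } j\le n\big)\ge\tfrac12\alpha_p^{n+1}(2n)^{-n}.$$

Replace each $G_j$ by its closure, let $p\to\infty$, and then let $\delta\to0$. We find that $(T_{j-1,j})_{j\le n}\in F_1\times\dots\times F_n\subset\mathcal O$ with positive probability. This contradicts (5.7) and proves (5.9).

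**Step 5. A finite orthogonal decomposition.** Fix a realization satisfying (5.8) and (5.9). We first iterate projections. This idea comes from von Neumann's alternating projection lemma, which Chevalier and Hrushovski (2021) combined with a finiteness hypothesis in model theory.

Let $V=P_{a_1}\cdots P_{a_n}$ and $W=V^*V$, so that $0\preceq W\preceq I$. By (5.9), applied to a periodic sequence, $\langle z,W^jz\rangle$ is eventually constant. So $t^j(1-t)$ has integral zero under the spectral measure of $W$ at $z$ for large $j$, and this measure is concentrated on $\{0,1\}$. Since $\ker W=\ker V$ and $\ker(I-W)=\bigcap_iH_{a_i}$, the vector $Vz$ is the orthogonal projection of $z$ onto $\bigcap_iH_{a_i}$.

In particular, $Vz$ does not depend on the order of the factors. Thus the $P_a$ commute on the closed span of $z$ and all such vectors $Vz$. Write $P_a^{(1)}=P_a$ and $P_a^{(0)}=I-P_a$. The formula

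$$\mu\{\omega:\omega_1=i_1,\dots,\omega_n=i_n\}=\|P_1^{(i_1)}\cdots P_n^{(i_n)}z\|^2$$

defines a finite measure on $\{0,1\}^{\mathbb N}$. Let $\Omega$ be its support and let $\Omega_a=\{\omega\in\Omega:\omega_a=1\}$. Then

$$\mu(\Omega_a)=1,\qquad \mu(\Omega_{a_0}\cap\dots\cap\Omega_{a_j})=q_j .$$

Finite intersections of the $\Omega_a$ are open and closed in $\Omega$, so a strict inclusion between two of them strictly changes the measure. By (5.9), any chain of them has at most $k$ strict inclusions. It follows that the intersection of any nonempty family of the $\Omega_a$ is a finite intersection. We call these intersections *flats*.

A variant of the sunflower argument shows that only finitely many of the $\Omega_a$ are distinct. Suppose otherwise. Some flat, for instance $\bigcap_a\Omega_a$, is then contained in infinitely many distinct $\Omega_a$. Choose a maximal such flat $F$, and list the distinct sets $\Omega_a$ containing it as $A_1,A_2,\dots$.

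A point $\omega\notin F$ lies in only finitely many $A_i$, since otherwise the intersection of those $A_i$ would contradict maximality. Hence $1_{A_i}\to1_F$ pointwise, and dominated convergence gives $\mu(F)=1$. But then $F=A_i$ for every $i$, a contradiction.

The $\Omega_a$ separate points, so $\Omega$ is finite. Choose $n$ such that all the distinct sets occur among $\Omega_1,\dots,\Omega_n$. The vectors $z_\omega=P_1^{(\omega_1)}\cdots P_n^{(\omega_n)}z$, $\omega\in\Omega$, are nonzero and orthogonal, and

$$z=\sum_{\omega\in\Omega}z_\omega,\qquad y_a=\sum_{\omega\in\Omega_a}z_\omega .$$

By (5.8), the frequencies $c_\omega=\lim_{m\to\infty}m^{-1}\sum_{a\le m}\omega_a$ exist, and $Cz=\sum_\omega c_\omega z_\omega$. Since $C$ commutes with every $P_a$, we conclude that

$$Cz_\omega=c_\omega z_\omega. \tag{5.10}$$

**Step 6. Separating the eigenvalues.** We may assume that $p^{-1}\sum_ib_{ii}\delta_{c_i}$ converges weakly to a measure $\sigma$. By (A1), $\sigma$ is supported in a compact subset of $(0,1)$ and has the same null sets as the image of $\nu$ under $s\mapsto s/(1+s)$.

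Define the finitely supported measures

$$\zeta=\sum_{\omega\in\Omega}\mu\{\omega\}\delta_{c_\omega},\qquad \zeta_a=\sum_{\omega\in\Omega_a}\mu\{\omega\}\delta_{c_\omega}.$$

By (5.10), their $j$th moments are $\langle z,C^jz\rangle$ and $\langle y_a,C^jy_a\rangle$. The definition of $c_\omega$ gives

$$\lim_{m\to\infty}\frac1m\sum_{a\le m}\langle y_a,C^jy_a\rangle=\langle z,C^{j+1}z\rangle. \tag{5.11}$$

For finite $p$, (5.1) and the second relation in (5.2) give

$$\begin{aligned}\mathbb E(\langle Z,C^jZ\rangle\mid\theta)&=\langle\theta,C^j\theta\rangle+\operatorname{tr}(BC^j\Sigma(\theta))\\&=\langle\theta,C^j\theta\rangle+\int t^j\,d\sigma+o_{L^1}(1).\end{aligned} \tag{5.12}$$

We prove by induction that $\langle\theta,C^j\theta\rangle$ converges in probability to a constant $\rho_j$. For $j=0$ this holds with $\rho_0=1$. If it holds for $j$, then $\langle y_a,C^jy_a\rangle=\rho_j$ almost surely for all $a$. By (5.11), also $\langle z,C^{j+1}z\rangle=\rho_j$ almost surely. Hence $\langle Z,C^{j+1}Z\rangle\to\rho_j$ in probability, and in $L^1$ by uniform integrability. Now (5.12) proves the assertion for $j+1$, with

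$$\rho_{j+1}=\rho_j-\int t^{j+1}\,d\sigma .$$

Compactly supported signed measures are determined by their moments. Therefore, almost surely,

$$\zeta_a(dt)=t\,\zeta(dt)\ \text{ for all } a,\qquad t\,\sigma(dt)=t(1-t)\,\zeta(dt).$$

Fix one such realization. The second identity shows that $\sigma$, and hence $\nu$, has finite support. It also shows that $U_c=\{\omega:c_\omega=c\}$ is nonempty for every atom $c$ of $\sigma$. The first identity gives

$$\mu(\Omega_a\cap U_c)=c\,\mu(U_c)>0\qquad\text{for all } a. \tag{5.13}$$

**Step 7. Rationality and the bounds.** Fix an atom $c$ of $\sigma$. With $n$ as at the end of Step 5, consider the following equations in the unknowns $w_1,\dots,w_n,t$:

$$\sum_{a\le n}w_a=1,\qquad \sum_{a\le n}w_a\omega_a=t\quad(\omega\in U_c). \tag{5.14}$$

Every point of $U_c$ has frequency $c$. So the constant vector $c$ lies in the convex hull of the finitely many vectors $(\omega_a)_{\omega\in U_c}$, $a\le n$, and (5.14) has a real solution.

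Multiply the equation for $\omega$ by $\mu\{\omega\}$ and sum over $U_c$. By (5.13), *every* solution has $t=c$. A solvable linear system with integer coefficients has a rational solution. Hence $c$ is rational, and so is the corresponding atom $s=c/(1-c)$ of $\nu$.

Next, since $c<1$, no point of $U_c$ belongs to all the $\Omega_a$. Start with $\Omega_1$. As long as the current intersection contains a point of $U_c$, intersect it with a set $\Omega_a$ missing that point. The process stops after $j\le k$ steps, with $j+1$ sets that have no common point in $U_c$. Summing (5.13) over these sets gives $(j+1)c\le j$, that is, $s\le j\le k$.

Finally, let $k=1$. Suppose that $\omega\in U_c\cap\Omega_a\cap\Omega_b$, and choose $e$ with $\omega\notin\Omega_e$. The chain

$$\Omega_a\supset\Omega_a\cap\Omega_b\supsetneq\Omega_a\cap\Omega_b\cap\Omega_e$$

has at most one strict inclusion. So $\Omega_a\subset\Omega_b$, and by symmetry $\Omega_a=\Omega_b$.

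Thus each point of $\bigcup_cU_c$, where $c$ runs over the atoms of $\sigma$, belongs to exactly one of the distinct sets $\Omega_a$. Two such points in the same set have the same coordinates, so they coincide. But by (5.13), each $\Omega_a$ meets every $U_c$. Therefore $\sigma$ has a single atom $c$, and each $\Omega_a$ contains exactly one point of $U_c$. Adding the frequencies gives $c\,|U_c|=1$. Hence $\nu=\delta_{1/m}$ with $m=|U_c|-1$. ∎

## REFERENCES

E. Akyol, K. Viswanatha and K. Rose (2012), *On conditions for linearity of optimal estimation*, IEEE Trans. Inform. Theory 58, 3497–3508.

L. Barletta and A. Dytso (2026), *Fisher information and support complexity of Gaussian mixtures*, arXiv:2610.21726.

G. Casella and W. E. Strawderman (1981), *Estimating a bounded normal mean*, Ann. Statist. 9, 870–878.

A. Chevalier and E. Hrushovski (2021), *Piecewise interpretable Hilbert spaces*, arXiv:2110.05142.

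D. L. Donoho, R. C. Liu and B. MacGibbon (1990), *Minimax risk over hyperrectangles, and implications*, Ann. Statist. 18, 1416–1437.

K. Fan (1953), *Minimax theorems*, Proc. Nat. Acad. Sci. U.S.A. 39, 42–47.

N. Gaffke and B. Heiligers (1989), *Bayes, admissible, and minimax linear estimators in linear models with restricted parameter space*, Statistics 20, 487–508.

M. Kowal and M. Wilczyński (2025), *Minimax estimators in linear models with restricted parameter space*, Probab. Math. Statist. 45, 211–225.

M. S. Pinsker (1980), *Optimal filtering of square-integrable signals in Gaussian noise*, Problems Inform. Transmission 16, 120–133.

M. Wilczyński (2007), *Minimax estimation in linear regression with ellipsoidal constraints*, J. Statist. Plann. Inference 137, 79–86.
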